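\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[round,authoryear]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newtheorem{Assum}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Bias}{\mathcal{B}}

\title{Consistency of a Weighted Nadaraya--Watson Estimator at Random Times: A Corrected Theorem with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Roa, Slaoui and Torres state that a weighted Nadaraya--Watson estimator is $L^2$-consistent when the covariate and the noise are driven by fractional Brownian motions sampled at renewal times. Their theorem cannot be proved as stated, because it is false. It fails at every point $x\ne0$ and, for some of the parameters it allows, at $x=0$. We give a short proof of a corrected theorem. Under two explicit inequalities, the estimator is $L^2$-consistent at the origin, and at any other point it is consistent in probability on the event that the local time there is positive. We also show that both inequalities are necessary for $L^2$-consistency. For the Gaussian kernel and the usual compactly supported kernels, this settles every case of the original statement. The proof bounds the conditional variance of the ratio directly. It needs no limit theorem for the denominator, no inverse moments of the sampling times, and no comparison between random and fixed sample sizes.
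\end{abstract}

\section{Introduction}

Kernel regression estimates a function at a point by averaging the responses whose covariates fall nearby \citep{nadaraya,watson}. When the covariate is a fractional Brownian motion (fBm), the amount of nearby data stays random in the limit and is measured by a local time. Models of this kind with equally spaced observations were studied by \citet{bourguin} and \citet{sued}. For linear regression with long-memory noise, \citet{araya} replaced the regular grid by a renewal process.

The closest earlier work is \citet{rst}, cited below as RST, which combines the two settings. Theorem 3.1 of RST asserts $L^2$-consistency for bandwidths $h=N^{-\alpha}$ in an explicit range. Their argument, the only one known to us, compares the random sample size with a fixed one, replaces sums by integrals, passes to the local time, and estimates the noise separately for two classes of kernels.

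That theorem is false, so we do not prove it at its stated strength. There are two obstructions. First, with positive probability the covariate never comes near a given level $x\neq0$. Second, a long gap between observations carries both a large weight and a large error, and this can make the variance diverge even at $x=0$. For the kernels named in RST, we prove the theorem for all the parameters for which it is true, and give counterexamples for all the others.

Our proof rests on one observation. Given the covariate path, the kernel value at a sampling time is known before the next gap is drawn. We can therefore bound each normalized weight by its gap times a predictable factor, and then integrate the gaps one at a time. Error bounds in terms of a random occupation time appear in \citet{delattre}, for martingale errors. The other devices that we borrow are credited where they are used.

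Section \ref{prelim} describes the model and the assumptions. Section \ref{main} states the theorems, followed by the propositions and lemmas behind them. Section \ref{proofs} contains the whole consistency proof. Section \ref{counter} gives the counterexamples, which that proof does not use.

\section{Preliminaries}\label{prelim}

\subsection{The Model and Random Times}
Let $X=B^{H_1}$ and $B^{H_2}$ be standard fBms with $1/2<H_1,H_2<1$. For each integer $N$, let $t_1,t_2,\dots$ be positive i.i.d.\ gaps. The two processes and the gaps are independent. Put
\[
\tau_0=0,\qquad \tau_i=t_1+\dots+t_i,\qquad s_i=\tau_{i-1},\qquad n=N(1)=\max\{i:\tau_i\le1\},
\]
so that the $i$th sampling interval is $[s_i,\tau_i]$. The responses are $Y_i=r(X_{s_i})+\epsilon_i$. With $h=N^{-\alpha}$ and $\alpha>0$, the weighted Nadaraya--Watson estimator is
\[
\hat r(x)=\sum_{i\le n}w_iY_i,\qquad w_i=\frac{t_iK_i}{D},\qquad D=\sum_{i\le n}t_iK_i,\qquad K_i=K\Big(\frac{x-X_{s_i}}h\Big).
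\]
This is $\hat r_{N(1)}(x)$ of RST, with indices shifted by one. We set $w_i=0$ when $D=0$. Throughout, $N$ is large, and $c,C$ denote positive constants that do not depend on $N$.

\subsection{The Noise Structure}
The errors are $\epsilon_i=(N^a/\kappa_1)^{H_2/2}(B^{H_2}_{\tau_i}-B^{H_2}_{s_i})$, with $a$ and $\kappa_1$ as in Assumption \ref{A2}. Given $\tau=(\tau_i)$, the increments of $B^{H_2}$ have covariances
\[
\rho_{ij}=H_2(2H_2-1)\int_{s_i}^{\tau_i}\!\int_{s_j}^{\tau_j}|u-v|^{2H_2-2}\,du\,dv .
\]
Thus $\rho_{ii}=t_i^{2H_2}$ and $0\le\rho_{ij}\le(t_it_j)^{H_2}$. For $i<j$ we also have
\begin{equation}\label{rho}
c\,t_it_j(\tau_j-s_i)^{2H_2-2}\le\rho_{ij}\le t_it_j(s_j-\tau_i)^{2H_2-2}.
\end{equation}
The conditional mean square error is
\begin{equation}\label{mse}
\E\big[(\hat r(x)-r(x))^2\mid X,\tau\big]=\Bias^2+\kappa_1^{-H_2}N^{aH_2}V,
\end{equation}
where
\[
\Bias=\sum_{i\le n}w_ir(X_{s_i})-r(x),\qquad V=\sum_{i,j\le n}w_iw_j\rho_{ij}\le1 .
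\]

\subsection{Assumptions}

\begin{Assum}[Kernel and Regression Function]\label{A1}
There are $c_0,\delta>0$ such that $c_0\1\{|y|\le2\delta\}\le K(y)\le Ce^{-y^2/2}$ for all $y$. The function $r$ is continuous and square-integrable.
\end{Assum}

This covers all the kernels named in RST (Gaussian, triangle, Epanechnikov and quartic). For kernels that change sign or vanish at $0$, we prove only consistency in probability (Remark \ref{signed}). Multiplying $K$ by a constant does not change $\hat r$, so we take $K\le1$.

\begin{Assum}[Moments of the Gaps]\label{A2}
For constants $\kappa_1,\kappa_2>0$, $1<a<2$ and $2<b<2a$,
\[
\E t_1=N^{-1},\qquad \E t_1^2=\kappa_1N^{-a},\qquad \E t_1^4=\kappa_2N^{-b}.
\]
\end{Assum}

Since $(\E t_1^2)^3\le(\E t_1)^2\,\E t_1^4$, this forces $b\le3a-2$, which we assume from now on.

\section{Main Results}\label{main}

RST assume in addition that $r$ and $K$ are (locally) H\"older continuous, with exponents $\gamma_r,\gamma_K\in(0,1]$, and that the sampling times have densities and finite inverse moments. Their Theorem 3.1 claims that $\hat r(x)\to r(x)$ in $L^2$ whenever
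\begin{equation}\label{rst}
\alpha<\min_{\gamma\in\{\gamma_r,\gamma_K\}}\min\Big(\frac{a(H_1\gamma+1)-2}{2(\gamma+1)},\ \frac{b(H_1\gamma+1)-2}{4(\gamma+1)},\ \frac{a-1}{2(1+\gamma_K)},\ \frac{b-1}{4(1+\gamma_K)},\ \alpha_K^*\Big).
\end{equation}
For kernels of bounded support and for the Gaussian kernel, $\alpha_K^*$ is respectively
\[
\alpha^*_{\rm bd}=\tfrac23\min\Big(\tfrac b2-1-H_2\big(a-\tfrac b2\big),\ 2-\tfrac{H_1}{12}-aH_2\Big),\qquad
\alpha^*_{\rm G}=a\Big(2-H_2-\tfrac{5H_1}{48}\Big)-2 .
\]
The correct conditions involve the exponents
\[
\alpha_0=\frac{H_1(a-1)}2,\quad \alpha_1=a-1-(2a-b)H_2,\quad \alpha_2=a(2-H_2)-2,\quad \theta=\Big(1-\frac{2H_2-1}{H_1}\Big)_+ .
\]
Let $L(x)=\liminf_{u\downarrow0}(2u)^{-1}\int_0^1\1\{|X_s-x|\le u\}\,ds$ be the local time of $X$ at level $x$.

\begin{thm}\label{thm}
Let Assumptions \ref{A1} and \ref{A2} hold, let $0<\alpha<\alpha_0$, and suppose that
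\begin{equation}\label{cond}
\alpha<\alpha_1\qquad\text{and}\qquad\theta\alpha<\alpha_2 .
\end{equation}
Then, as $N\to\infty$:
\begin{enumerate}
\item[(i)] $\hat r(0)\to r(0)$ in $L^2$;
\item[(ii)] $\P\big(|\hat r(x)-r(x)|>u,\ L(x)>0\big)\to0$ for all $x\in\mathbb R$ and $u>0$.
\end{enumerate}
\end{thm}

\begin{thm}\label{neg}
Let $K$ satisfy Assumption \ref{A1} and let $0<\alpha<\alpha_0$.
\begin{enumerate}
\item[(i)] Let $x\ne0$. Whatever the law of the gaps, no estimator converges in probability to $r(x)$ for all smooth, compactly supported $r$.
\item[(ii)] If \eqref{cond} fails, there are gaps satisfying Assumption \ref{A2}, with a density and with all inverse moments finite, such that $\liminf_N\E[\hat r(0)^2]>0$ when $r\equiv0$.
\end{enumerate}
\end{thm}

\begin{cor}\label{cor}
Let $K$ satisfy Assumption \ref{A1} and let $\alpha$ satisfy \eqref{rst}. The conclusion of RST's theorem holds for all the regression functions and gap laws that it admits if and only if $x=0$ and
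\[
\theta\alpha<\alpha_2\quad\text{(bounded support)},\qquad\qquad \alpha<\alpha_1\quad\text{(Gaussian kernel)}.
\]
In particular, it holds at $x=0$ if $\alpha_K^*$ is replaced by $\min(\alpha^*_{\rm bd},\alpha^*_{\rm G})$.
\end{cor}

In the proof of Theorem \ref{thm}, the gaps enter through $m=N\E t_1^2=\kappa_1N^{1-a}$ and $M=N\E t_1^{2+2H_2}$. H\"older's inequality gives $\E t_1^{2+2H_2}\le(\E t_1^2)^{1-H_2}(\E t_1^4)^{H_2}$. Hence $M\to0$ and
\begin{equation}\label{rates}
N^{aH_2}M\le CN^{-\alpha_1},\qquad N^{aH_2}m^2=\kappa_1^2N^{-\alpha_2}.
\end{equation}
Fix $\beta$ with $\alpha/H_1<\beta<(a-1)/2$, and a small $\varepsilon\in(0,(a-1)/2)$. Put
\[
\eta=N^{-\beta},\qquad J=\lceil N^{1+\varepsilon}m\rceil,\qquad \phi_l=\Big(\frac{l+1}N\Big)^{2H_2-2},\qquad \Lambda=\int_0^1\1\{|X_s-x|\le\delta h\}\,ds .
\]
Then $m/\eta^2\to0$ and $J/N\le\eta\le h^{1/H_1}$. Let $G$ be the event on which the following hold.
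\begin{enumerate}
\item[(G1)] $\tau_j-\tau_i>(j-i)/(4N)$ whenever $0\le i<j\le4N$ and $j-i\ge J$. In particular, $n<4N$.
\item[(G2)] $N^{-1}\sum_{l\le k}K_l\le2\sum_{l\le k}t_lK_l+2\eta$ for all $k\le4N$.
\item[(G3)] $|X_s-X_v|\le\delta h$ whenever $s,v\in[0,1]$ and $|s-v|\le3\eta$.
\item[(G4)] $\sum_{i<j\le4N}K_j\phi_{j-i}\le N^{1+\varepsilon}h^{1-\theta}$ for all $1\le i\le4N$.
\end{enumerate}
Finally, let $\Omega=G\cap\{D\ge c_0\eta\}$. The next two propositions control the two terms of \eqref{mse}. Like the lemmas after them, they use only Assumptions \ref{A1} and \ref{A2} and the bound $\alpha<\alpha_0$.

\begin{prop}\label{noise}
For every $x$, $\displaystyle \E[V\1_\Omega\mid X]\le N^{2\varepsilon}\,\frac{M+m^2h^{1-\theta}}{\Lambda+\eta}$.
\end{prop}

\begin{prop}\label{bias}
For every $x$, $\Bias\1_\Omega\to0$ in probability. If $x=0$, then $\Bias\to0$ in $L^2$.
\end{prop}

We need four short lemmas. A quantity is called \emph{negligible} if it is $O(N^{-p})$ for every $p$.

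\begin{lem}\label{tail}
Let each $\xi_l\in[0,1]$ be a function of $(X,t_1,\dots,t_{l-1})$. For $k\ge1$ and $y>0$,
\[
\P\Big(\sum_{l\le k}\xi_lt_l\le\frac1{2N}\sum_{l\le k}\xi_l-y\Big)\le e^{-y/m}.
\]
In particular, $\P(\tau_k\le k/(4N))\le e^{-k/(4Nm)}$ and $\E n\le CN$.
\end{lem}

\begin{lem}\label{prod}
Let $\psi(u)=\min(1,hu^{-H_1})$, with $\psi(0)=1$. For $0=v_0\le v_1\le\dots\le v_q$,
\[
\E\prod_{k=1}^qK\Big(\frac{x-X_{v_k}}h\Big)\le C^q\prod_{k=1}^q\psi(v_k-v_{k-1}).
\]
\end{lem}

\begin{lem}\label{good}
The probability $\P(G^c)$ is negligible.
\end{lem}

\begin{lem}\label{origin}
Let $x=0$. Then $D\ge c_0\min(\eta,\tau_n)$ on {\rm(G3)}, and
\[
\P(G\setminus\Omega)\le CM,\qquad \E\frac1{\Lambda+\eta}\le\frac{C\log N}h .
\]
\end{lem}

\section{Proofs of the Lemmas, Propositions and Main Theorem}\label{proofs}

\subsection*{Proof of Lemma \ref{tail}}
This is the usual lower tail argument for nonnegative variables; see \citet{maurer}. We have $e^{-u}\le1-u+u^2/2$ for $u\ge0$, and $\E t_l^2=m/N$. Hence
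\[
\E[e^{-\xi_lt_l/m}\mid X,t_1,\dots,t_{l-1}]\le1-\frac{\xi_l}{2Nm}\le e^{-\xi_l/(2Nm)}.
\]
So $\exp\big(m^{-1}\sum_{l\le k}\xi_l(\frac1{2N}-t_l)\big)$ has mean at most $1$, and Markov's inequality gives the first claim. The second is the case $\xi_l=1$, $y=k/(4N)$. The third follows by summing $\P(n\ge k)=\P(\tau_k\le1)$ over $k>4N$. \qed

\subsection*{Proof of Lemma \ref{prod}}
Write $X$ as a moving average of a Brownian motion \citep{mvn}. Given that Brownian motion up to time $u<v$, the variable $X_v$ is Gaussian with variance $c(v-u)^{2H_1}$. Since $K$ is bounded and integrable, the conditional mean of $K((x-X_v)/h)$ is at most $C\psi(v-u)$. This is also true for $u=v$. Apply it to the factors in turn, starting with the last. \qed

\subsection*{Proof of Lemma \ref{good}}
By Lemma \ref{tail} and a union bound, (G1) fails with probability at most $CN^2e^{-N^\varepsilon/4}$, and (G2) with probability at most $4Ne^{-\eta/m}$. For (G3), choose $\gamma<H_1$ with $\beta\gamma>\alpha$. By Kolmogorov's criterion, the $\gamma$-H\"older constant of $X$ on $[0,1]$ has moments of all orders. It therefore exceeds $\delta h(3\eta)^{-\gamma}$ with negligible probability.

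For (G4) we use Kac's moment method. Condition on a sequence $\tau$ satisfying (G1). For $1\le i\le j\le4N$ we have $\psi(s_j-s_i)\le C\psi((j-i+1)/N)$. This follows from (G1) if $j-i\ge J$, and from $J/N\le h^{1/H_1}$ otherwise. By the definition of $\theta$,
\[
\psi(u)u^{2H_2-2}\le(hu^{-H_1})^{1-\theta}u^{2H_2-2}\le Ch^{1-\theta}/u\qquad(0<u\le5).
\]
Expand the $q$th power of the sum in (G4) over ordered indices $i=j_0<j_1\le\dots\le j_q$. Since $\psi$ and $\phi$ are nonincreasing, Lemma \ref{prod} bounds its conditional mean by
\[
q!\sum_{j_1\le\dots\le j_q}\ \prod_{k=1}^qC\psi(s_{j_k}-s_{j_{k-1}})\,\phi_{j_k-j_{k-1}}\le q!\,\big(CNh^{1-\theta}\log N\big)^q .
\]
Markov's inequality with $q$ arbitrarily large, and a union bound over $i$, complete the proof. \qed

\subsection*{Proof of Lemma \ref{origin}}
On (G3) we have $K_i\ge c_0$ whenever $s_i\le\eta$, because $X_0=0$. This gives the bound on $D$. On $G\setminus\Omega$ it forces $\tau_n<\eta$, so one of the first $4N$ gaps exceeds $1/2$. By Markov's inequality, this has probability at most $CM$.

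For the last bound we average over the starting time. This use of stationary increments comes from work on persistence \citep{molchan,aurzada}; \citet{monch} gives the exact lower tail of $L(0)$ itself. The variables $\Lambda_s=\int_s^{s+1}\1\{|X_v-X_s|\le\delta h\}\,dv$ all have the law of $\Lambda$. Partition $\mathbb R$ into intervals $I$ of length $\delta h$, and let $F_I(s)=\int_s^1\1\{X_v\in I\}\,dv$. If $X_s\in I$, then $\Lambda_s\ge F_I(s)$. Therefore
\[
\int_0^1\frac{\1\{X_s\in I\}}{\Lambda_s+\eta}\,ds\le\int_0^1\frac{-F_I'(s)}{F_I(s)+\eta}\,ds\le\log(1+1/\eta).
\]
On $[0,1]$ the path meets at most $2+2\sup_{[0,1]}|X|/(\delta h)$ of these intervals. Sum over them and take expectations. \qed

\subsection*{Proof of Proposition \ref{noise}}
All indices lie in $\{1,\dots,4N\}$.

\medskip\noindent\textbf{I. The denominator.}
Let $z_i=t_i\1\{t_i>\eta\}$ and $Z=\sum_iz_i$. Then
\begin{equation}\label{Z}
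\P(Z>0)\le\E Z/\eta\le4m/\eta^2\to0 .
\end{equation}
Suppose that $G$ holds, $i\le n$ and $t_i\le\eta$. If $[s_i,\tau_i]$ contains a time $s$ with $|X_s-x|\le\delta h$, then $K_i\ge c_0$ by (G3). The longer intervals and the last piece $[\tau_n,1]$ have total length at most $Z+\eta$. Hence
\begin{equation}\label{den}
\Lambda\le D/c_0+Z+\eta\qquad\text{on }G.
\end{equation}
Put $R=1+Z/\eta$ and $R_{ij}=1+\eta^{-1}\sum_{l\notin\{i,j\}}z_l$. Then $R_{ij}\le R_{ii}\le R$, and $\E[R\mid X]\le2$. On $\Omega$ we have $\eta\le CD$, so \eqref{den} gives
\begin{equation}\label{den2}
\Lambda+\eta\le CDR_{ij}+z_i+z_j .
\end{equation}

\medskip\noindent\textbf{II. Predictable weights.}
Define $p_i$, and $q_{ij}$ for $i<j$, by
\[
p_i=\frac{K_i}{\eta+N^{-1}\sum_{l\le i}K_l},\qquad
q_{ij}=K_j\phi_{j-i}\,\1\Big\{\sum_{i<l\le j}K_l\phi_{l-i}\le N^{1+\varepsilon}h^{1-\theta}\Big\}.
\]
Given $X$, the variable $p_i$ depends only on $t_1,\dots,t_{i-1}$, and $q_{ij}$ only on $t_1,\dots,t_{j-1}$. For every outcome,
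\begin{equation}\label{sums}
\sum_ip_i\le N\int_0^4\frac{du}{\eta+u}\le CN\log N,\qquad \sum_{j>i}q_{ij}\le N^{1+\varepsilon}h^{1-\theta}.
\end{equation}
On $\Omega$, (G2) gives $w_i\le Cp_it_i$, and (G4) gives $q_{ij}=K_j\phi_{j-i}$. Multiply \eqref{den2} by $w_iw_j\rho_{ij}$ and sum over $i,j\le n$. By symmetry and the identity $w_jD=K_jt_j$,
\[
(\Lambda+\eta)V\le C\sum_{i\le j\le n}p_iK_jt_it_j\rho_{ij}R_{ij}+C\sum_{i\le n}p_it_iz_i\max_{j\le n}\rho_{ij}\qquad\text{on }\Omega .
\]
If $z_i>0$, then $t_j\le\eta R_{ii}\le t_iR_{ii}$ for $j\ne i$, so $\max_j\rho_{ij}\le t_i^{2H_2}R_{ii}$. In the first sum, use $\rho_{ij}\le(t_it_j)^{H_2}$ when $j-i\le J$. When $j-i>J$, use $\rho_{ij}\le Ct_it_j\phi_{j-i}$, which follows from \eqref{rho} and (G1). We obtain
\begin{equation}\label{three}
c(\Lambda+\eta)V\1_\Omega\le\sum_ip_it_i^{2+2H_2}R_{ii}+\sum_{i<j\le i+J}p_i(t_it_j)^{1+H_2}R_{ij}+\sum_{i<j}p_iq_{ij}t_i^2t_j^2R_{ij}.
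\end{equation}

\medskip\noindent\textbf{III. Integrating the gaps.}
Condition on $X$. In a term with $i<j$, the gap $t_j$ is independent of the other factors, so we integrate it out. We then replace $R_{ij}$ by $R_{ii}$ and sum over $j$, using \eqref{sums} in the third sum. Now $t_i$ is independent of $p_iR_{ii}$, so we integrate it out too. What remains is $\E[\sum_ip_iR_{ii}\mid X]\le CN\log N$. Thus the conditional mean of the right side of \eqref{three} is at most
\[
C\log N\,\Big(M+N^\varepsilon m\,(N\E t_1^{1+H_2})^2+N^\varepsilon m^2h^{1-\theta}\Big).
\]
Let $T$ have the size-biased law of $t_1$, so that $\E T^p=N\E t_1^{1+p}$. By Lyapunov's inequality,
\[
m\,(N\E t_1^{1+H_2})^2=\E T\,(\E T^{H_2})^2\le\E T^{1+2H_2}=M .
\]
Since $\Lambda$ is a function of $X$, the proposition follows. \qed

\subsection*{Proof of Proposition \ref{bias}}
On $\Omega$ we have $D\ge c_0\eta$ and $\sum_{i\le n}t_i\le1$. So, for every $u>0$,
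\begin{equation}\label{b}
\sum_{i\le n}w_i|r(X_{s_i})-r(x)|\le\sup_{|y-x|\le u}|r(y)-r(x)|+\frac C\eta\,e^{-u^2/(2h^2)}\sup_{s\le1}|r(X_s)-r(x)| .
\end{equation}
Let $N\to\infty$ and then $u\to0$. This proves the first claim for any locally bounded $r$ that is continuous at $x$.

Now let $x=0$. Then $\P(\Omega)\to1$ by Lemmas \ref{good} and \ref{origin}. If $r$ is bounded, or $K$ has bounded support, then $\Bias$ is bounded and we are done.

In general, this argument applies to $r\1_{[-1,1]}$. It remains to show that $\sum_iw_i\tilde r(X_{s_i})\to0$ in $L^2$, where $\tilde r=r-r\1_{[-1,1]}$. Let $F$ be the event that (G3) fails. Off $F$, Lemma \ref{origin} gives $D\ge c_0\eta t_i$ for $i\le n$. Hence
\[
w_i\le C\eta^{-1}e^{-1/(2h^2)}+\1_F\qquad\text{whenever }|X_{s_i}|>1 .
\]
Fix $0<s\le1$, let $g$ be the density of $X_s$, and let $f(y)=\P(F\mid X_s=y)$. Given $X_s=y$, the path is a fixed centered Gaussian process plus $y$ times a fixed function. By \citet{anderson}, the probability that such a path lies in a given closed symmetric convex set is nonincreasing in $|y|$. Condition (G3) defines such a set, so $f(y)\,\P(|X_s|\ge|y|)\le\P(F)$.

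Let $\varphi$ be the standard normal density and $z=|y|s^{-H_1}$. For $|y|>1$ we have $g(y)\le z\varphi(z)\le C\,\P(|X_s|\ge|y|)^{1/2}$. So on this range $g\le C$ and $fg\le f^{1/2}g\le C\,\P(F)^{1/2}$, uniformly in $s$. Jensen's inequality and conditioning on $\tau$ now give
\[
\E\Big(\sum_{i\le n}w_i\tilde r(X_{s_i})\Big)^2\le\E\sum_{i\le n}w_i\tilde r(X_{s_i})^2\le C\,\E n\,\|r\|_2^2\Big(\eta^{-1}e^{-1/(2h^2)}+\P(F)^{1/2}\Big).
\]
This is negligible by Lemmas \ref{tail} and \ref{good}. \qed

\subsection*{Proof of Theorem \ref{thm}}
Choose $\varepsilon$ with $3\varepsilon<\min(\alpha_1-\alpha,\alpha_2-\theta\alpha)$. By \eqref{rates} and Proposition \ref{noise},
\begin{equation}\label{key}
N^{aH_2}\,\E[V\1_\Omega\mid X]\le CN^{-\varepsilon}\frac h{\Lambda+\eta}.
\end{equation}

(i) Let $x=0$. Since $V\le1$, Lemmas \ref{good} and \ref{origin} give
\[
N^{aH_2}\,\E V\le CN^{-\varepsilon}\log N+N^{aH_2}\big(CM+\P(G^c)\big)\to0 .
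\]
Together with \eqref{mse} and Proposition \ref{bias}, this proves (i).

(ii) On $\{L(x)>0\}$ we have $\liminf_N\Lambda/h>0$. On this event, therefore, the right side of \eqref{key} tends to $0$, and $\Lambda\ge2\eta$ eventually. By \eqref{Z}, \eqref{den} and Lemma \ref{good}, it follows that $\P(\{L(x)>0\}\setminus\Omega)\to0$. On $\Omega\cap\{L(x)>0\}$, the noise $\sum_iw_i\epsilon_i$ tends to $0$ in probability, by Chebyshev's inequality given $X$ and bounded convergence. So does $\Bias$, by Proposition \ref{bias}. \qed

\begin{rem}[Mean square convergence at other levels]
Let $r$ be bounded, and suppose also that $2\alpha/H_1<\alpha_1$ and $\alpha/H_1<\alpha_2$. Then, for every $x$,
\[
\E\big[(\hat r(x)-r(x))^2\,\1\{x\in X([0,1])\}\big]\to0 .
\]
Indeed, take $\beta$ close to $\alpha/H_1$ and $\varepsilon$ small. On $G\cap\{Z=0\}$, the sampling intervals in $[0,1]$ that lie within $3\eta$ of a visit to $x$ have total length at least $\eta$. So $\Omega$ holds by (G3), if $x$ is visited. The bias is then handled by Proposition \ref{bias} and bounded convergence. On $G\cap\{Z>0\}$ we have $V\le\max_{i\le4N}t_i^{2H_2}\le\eta^{-2}\sum_{i\le4N}t_i^{2+2H_2}$. By Proposition \ref{noise}, the variance term is at most
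\[
CN^{aH_2}\big(N^{2\varepsilon}(M+m^2)/\eta+M/\eta^2+\P(G^c)\big)\to0 .
\]
\end{rem}

\begin{rem}[Other kernels]\label{signed}
Part (ii) also holds for any continuous $K$ supported in $[-1,1]$ with $\int K=1$, whatever its sign. For any fixed $\delta\in(0,1)$, with probability tending to one, (G1) and (G3) hold and $Z=0$. In that case
\[
\Big|D-\int_0^1K\Big(\frac{x-X_s}h\Big)ds\Big|\le\omega_K(\delta)\int_0^1\1\{|X_s-x|\le2h\}\,ds+C\eta,
\]
where $\omega_K$ is the modulus of continuity of $K$. The occupation density of fBm is almost surely continuous \citep{geman}, so $D/h\to L(x)\int K$ in probability. The same applies to a continuous $\bar K\ge|K|$ supported in $[-1,1]$ with $\bar K(0)>0$. Mark the quantities built from $\bar K$ by a bar. Then $|w_i|\le\bar w_i\bar D/|D|$, and $\bar D/|D|$ is bounded in probability on $\{L(x)>0\}$. Since $\rho_{ij}\ge0$, the bounds \eqref{b} and \eqref{key} for $\bar K$ give the claim.
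\end{rem}

\section{Counterexamples and Sharpness}\label{counter}

The first lemma supplies gap laws with many gaps of a prescribed size. The second bounds the weights from below.

\begin{lem}\label{law}
Let $\lambda=N^{-\zeta}$ with $(b-a)/2\le\zeta\le a-1$. For suitable $\kappa_1,\kappa_2$, there are gaps satisfying Assumption \ref{A2}, with a density compactly supported in $(0,\infty)$, such that $\P(\lambda/2\le t_1\le3\lambda/2)\ge cN^{-a}\lambda^{-2}$.
\end{lem}

\begin{lem}\label{lower}
Let $x=0$. If $\max_{l\le n}t_l\le2h$ and $i\le j\le n$, then $\E[w_iw_j\mid\tau]\ge c\,t_it_j\,\psi(s_j-s_i)/h$.
\end{lem}

\subsection*{Proof of Lemma \ref{law}}
Take $t_1=SU$, where $U$ is uniform on $[1/2,3/2]$ and independent of $S$. The law of $S$ puts the masses
\[
c_1,\quad c_2N^{a-2},\quad c_3N^{b-2a},\quad \tfrac1{10}N^{-a}\lambda^{-2}
\qquad\text{at}\qquad N^{-1},\quad N^{1-a},\quad 2N^{(a-b)/2},\quad\lambda,
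\]
and the remaining mass at $N^{-2}$. The vector $(N\E S,N^a\E S^2,N^b\E S^4)$ is an affine function of $(c_1,c_2,c_3)$. As $N\to\infty$, this function converges to
\[
c_1(1,0,0)+c_2(1,1,\iota)+c_3(2\iota,4,16)+\tfrac1{10}(\iota',1,\iota''),
\]
where $\iota,\iota',\iota''$ are the indicators of $b=3a-2$, of $\zeta=a-1$ and of $\zeta=(b-a)/2$. Its linear part has determinant $16-4\iota\ne0$.

Take $\bar c_2=\bar c_3=1/10$, and choose $\bar c_1\in[0.6,0.9]$ so that the first coordinate of the limit equals $1$. By invertibility, there are $c_k(N)\to\bar c_k$ for which the three normalized moments equal their limiting values exactly. The last three of the four masses tend to $0$, so the remaining mass is positive. Since $\E U=1$, the lemma follows. \qed

\subsection*{Proof of Lemma \ref{lower}}
All expectations are conditional on $\tau$. Put $\pi=\psi(s_i)\psi(s_j-s_i)$. For a centered Gaussian pair, $\P(|W_1|\le u,|W_2|\le u)\ge\P(|W_1|\le u)\P(|W_2|\le u)$ \citep{sidak}. Taking $W_1=X_{s_i}$, $W_2=X_{s_j}-X_{s_i}$ and $u=\delta h$ gives $\E[K_iK_j]\ge c\pi$.

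We have $\min(\psi(u),\psi(v))\le2\psi(u+v)$, and so $\psi(u)\psi(v)\le2\psi(u+v)(\psi(u)+\psi(v))$. Wherever $l$ lies relative to $i$ and $j$, Lemma \ref{prod} then gives
\[
\E[K_iK_jK_l]\le C\pi\big(\psi(s_l)+\psi(|s_l-s_i|)+\psi(|s_l-s_j|)\big).
\]
Since the gaps are at most $2h$, for each $v\in[0,1]$,
\[
\sum_{l\le n}t_l\,\psi(|s_l-v|)\le\int_0^1\psi\big((|u-v|-2h)_+\big)\,du\le Ch .
\]
Hence $\E[K_iK_jD]\le Ch\,\E[K_iK_j]$. Jensen's inequality, under the law weighted by $K_iK_j$, yields $\E[K_iK_j/D^2]\ge c\pi/h^2$. Finally, $\psi(s_i)\ge h$. \qed

\subsection*{Proof of Theorem \ref{neg}}
(i) Let $r_0\equiv0$. Let $r_1$ be smooth and compactly supported, with $r_1(x)=1$ and $r_1=0$ on $[-|x|/2,|x|/2]$. The event $A=\{\sup_{[0,1]}|X|\le|x|/2\}$ has positive probability, as does every centered ball under a centered Gaussian law on $C[0,1]$. On $A$, the two functions produce the same data. So, for at least one of them, any estimator is wrong by at least $1/2$ with probability at least $\P(A)/2$, for infinitely many $N$.

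(ii) Let $x=0$ and $r\equiv0$, so that $\E[\hat r(0)^2]=\kappa_1^{-H_2}N^{aH_2}\E V$. Use the gaps of Lemma \ref{law}, with $\lambda\le h$ chosen below. For $i\le j\le N/8$, let $A_{ij}$ be the event that $t_i,t_j\in[\lambda/2,3\lambda/2]$ and that the \emph{other} gaps satisfy three conditions:
\begin{itemize}
\item those of index at most $4N$ are all at most $h$, and their sum exceeds $1$;
\item those of index at most $N/8$ have sum at most $1/2$;
\item those of index between $i$ and $j$ have sum at most $4(j-i)/N$.
\end{itemize}
The first condition fails with probability $o(1)$, by $m/h^2\to0$ and Lemma \ref{tail}. Each of the others fails with probability at most $1/4$, by Markov's inequality. Hence $\P(A_{ii})\ge cN^{-a}\lambda^{-2}$, and $\P(A_{ij})\ge cN^{-2a}\lambda^{-4}$ for $i<j$. On $A_{ij}$ we have $j\le n<4N$, and Lemma \ref{lower} applies. All terms of $V$ are nonnegative, so
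\begin{equation}\label{low}
\E V\ge\frac{c\lambda^2}h\sum_{i\le j\le N/8}\E\big[\rho_{ij}\,\psi(s_j-s_i)\1_{A_{ij}}\big].
\end{equation}

\medskip\noindent\textbf{I. The case $\alpha\ge\alpha_1$.}
Take $\lambda=\min(h,N^{(a-b)/2})$. The diagonal terms of \eqref{low} give
\[
\E[\hat r(0)^2]\ge cN^{aH_2+1-a}\lambda^{2H_2}/h .
\]
If $\lambda=N^{(a-b)/2}$, this is $cN^{\alpha-\alpha_1}\ge c$. If $\lambda=h$, the exponent of $N$ is $1-a(1-H_2)-\alpha(2H_2-1)$, which exceeds $(2H_2-1)(1-\alpha)>0$.

\medskip\noindent\textbf{II. The case $\theta\alpha\ge\alpha_2$.}
Take $\lambda=N^{1-a}$. Let $d=h^{1/H_1}$ if $\theta>0$, and $d=1/16$ if $\theta=0$. In both cases $\lambda\le d$, $Nd\to\infty$ and $d^{2H_2-1}\psi(d)\ge ch^{1-\theta}$. There are at least $cN^2d$ pairs $i<j\le N/8$ with $j-i\le Nd$. For these, $\tau_j-s_i\le7d$ on $A_{ij}$. By \eqref{rho} and \eqref{low},
\[
\E V\ge\frac{c\lambda^2}h\cdot N^2d\cdot\lambda^2d^{2H_2-2}\psi(d)\cdot N^{-2a}\lambda^{-4}\ge cN^{2-2a}h^{-\theta}.
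\]
Thus $\E[\hat r(0)^2]\ge cN^{\theta\alpha-\alpha_2}\ge c$. \qed

\subsection*{Proof of Corollary \ref{cor}}
For $\gamma\le1$ we have $a(H_1\gamma+1)-2\le H_1(a\gamma+a-2)\le H_1(a-1)(\gamma+1)$. So \eqref{rst} implies $\alpha<\alpha_0$. Next,
\[
\tfrac b2-1-H_2\big(a-\tfrac b2\big)=a-1-(2a-b)\tfrac{1+H_2}2<\alpha_1,
\]
so $0<\alpha<\alpha^*_{\rm bd}$ implies $\alpha<\alpha_1$. Finally, $\alpha<\alpha^*_{\rm G}$ implies $\theta\alpha<\alpha_2$, since $\theta\le1$ and $\alpha^*_{\rm G}<\alpha_2$. Now apply Theorems \ref{thm} and \ref{neg}. \qed

\medskip
Table \ref{tab} shows that neither of the missing conditions follows from \eqref{rst}. In its first two rows, $L^2$-consistency fails for some gap law at every bandwidth that \eqref{rst} allows. For $\alpha=0.1$, the mean square error in these rows is at least $cN^{0.075}$ and $cN^{0.2}$. In the last row, Theorem \ref{thm} gives a wider range than \eqref{rst}.

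\begin{table}[ht]
\centering
\begin{tabular}{lccccrrl}
\hline
Kernel & $a$ & $b$ & $H_2$ & Bound in \eqref{rst} & $\alpha_1$ & $\alpha_2$ & $L^2$-consistency at $0$\\
\hline
Quartic & 1.75 & 3.2 & 0.90 & 0.1781 & $0.48$ & $-0.075$ & fails\\
Gaussian & 1.95 & 2.5 & 0.75 & 0.1875 & $-0.10$ & $0.4375$ & fails\\
Quartic & 1.95 & 3.4 & 0.90 & 0.1328 & $0.50$ & $0.145$ & holds for $\alpha<0.261$\\
\hline
\end{tabular}
\caption{Three parameter choices with $H_1=0.55$ and $\gamma_r=\gamma_K=1$.}\label{tab}
\end{table}

\begin{rem}
The failures can be traced to three steps in RST. Their Propositions 3.2 and 3.3 divide by $L(x)$, which vanishes with positive probability when $x\ne0$. In the proof of their Lemma 3.7, the off-diagonal estimate for kernels of bounded support replaces the weights $t_it_j$ by $N^{-2}$, although these weights are correlated with the size of the errors. For the Gaussian kernel, the same proof obtains a diagonal constraint that is left out of the theorem.
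\end{rem}

\end{document}
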